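# How Many Layers Does an Optimal Approximation Algorithm Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Yau, Karalias, Lu, Xu and Jegelka showed that message passing solves the canonical semidefinite relaxation of any Max-CSP of size $\Phi$, to error $\epsilon$, in $O(\epsilon^{-4}\Phi^4)$ iterations with embeddings of dimension $\Phi$. We reduce the dependence of both quantities on $\Phi$ exponentially. Our algorithm has width $\mathrm{poly}(\epsilon^{-1}\log\Phi)$ and uses no global aggregation. It reaches average constraint error $\epsilon$ in $O(\epsilon^{-1}\log(1/\epsilon)\log(\Phi/\epsilon))$ rounds. It reaches error $\epsilon$ in every constraint in $O(\epsilon^{-1}\log(\Delta/\epsilon)\log(\Phi/\epsilon))$ rounds, where $\Delta\le\Phi$ is the maximum degree. We also show that $\Omega(\epsilon^{-1}+\epsilon^{-1/2}\log\Phi)$ rounds of local message passing are necessary at any width. Our bounds are therefore optimal up to logarithmic factors, and the depth required for a small fixed average error is $\Theta(\log\Phi)$.

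## 1 Introduction

Graph neural networks (GNNs) are widely used as heuristics for combinatorial optimization. Yau et al. [23] gave this practice a worst-case foundation. They showed that message passing can solve a semidefinite program (SDP) that is at least as strong as Raghavendra's relaxation [16]. Under the Unique Games Conjecture, that relaxation gives the best polynomial-time approximation for every maximum constraint satisfaction problem (Max-CSP).

Their theorem uses $O(\epsilon^{-4}\Phi^4)$ layers on an instance of size $\Phi$, whereas their trained networks have at most sixteen. This gap suggests the following question.

*How deep must a narrow message-passing network be in order to solve the SDP relaxation of every Max-CSP?*

We answer it up to logarithmic factors, with the following results.

- We give an algorithm with $\tilde O(1/\epsilon)$ rounds and width $\mathrm{poly}(\epsilon^{-1}\log\Phi)$, for the same SDP and for instances of arbitrary degree (Theorem 3.1).
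- We prove that $\Omega(\epsilon^{-1}+\epsilon^{-1/2}\log\Phi)$ rounds are necessary, even with unlimited width and computation (Theorem 3.2). For Max-Cut at unlimited width, the second term is the exact order (Proposition B.1).
- We implement the algorithm as a GNN built from sums, products, normalizations and clipping (Corollary 1).

## 2 Background and Related Work

**Optimal approximation algorithms.** Raghavendra's theorem [16] extends the role of the Goemans–Williamson relaxation [6] to all Max-CSPs, and Raghavendra and Steurer [17] give a matching rounding. A proof of the Unique Games Conjecture has recently been announced [15]. Our results do not depend on it.

**Neural networks and SDPs.** To our knowledge, the bound of [23] is the best depth guarantee stated for GNNs on this relaxation. Later work [14] studies which architectures can express the solutions of general SDPs.

**Fast SDP solvers.** Matrix multiplicative weights [1] solves Raghavendra's SDP in near-linear time, as Steurer showed [20]. See also [8] for diagonal constraints. These solvers use global sums and evaluate a matrix exponential in every iteration. Their standard analysis needs order $\epsilon^{-2}\log\Phi$ iterations or more, and each iteration costs at least logarithmically many sequential matrix products. Our algorithm has a single loop and converges at rate $\tilde O(1/T)$.

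**Distributed algorithms.** A generic approach cuts the graph into clusters of radius $O(\epsilon^{-1}\log\Phi)$ [9], gathers each cluster at one node, and calls a centralized solver there. This needs polynomial width. We come within a logarithmic factor of its round count with polylogarithmic width. Chang and Li [2] prove an $\Omega(\epsilon^{-1}\log\Phi)$ lower bound for finding near-optimal integral cuts. We adapt their subdivided Ramanujan graphs to vector solutions.

**Techniques.** We combine extragradient steps [7], optimistic multiplier updates [18] and a growing diagonal metric, as in AdaGrad [4]. A primal metric that depends on the dual variables also appears in Sherman's area convexity [19].

Our embedding update is a variant of Oja's rule. Garber [5] bounded the regret of that rule under a common-eigenvector assumption, and in general its regret can be linear [10]. Complex interpolation for products of noncommuting matrices is due to Sutter, Berta and Tomamichel [21]. Oja products were analyzed through complex step sizes in [12]. Lemma A.5 builds on these ideas. It provides a local version that allows a constant step size and a changing metric. We pair it with a rule by which violated constraints pay for the growth of that metric.

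## 3 Optimal Approximation Algorithms in Logarithmic Depth

We first describe the ideas for Max-Cut. We then state the general results and the corresponding network. All proofs are in the appendices.

### 3.1 Solving the Max-Cut Relaxation in Few Rounds

The Max-Cut relaxation maximizes $\langle C,X\rangle$ over positive semidefinite $X$ with unit diagonal. Let $G_t=C-\mathrm{diag}(y^t)$ be the matrix of the Lagrangian at the current multipliers, and let $D$ be the degree matrix. Each coordinate $u$ of the embedding can be updated by one round of messages:
$$u\leftarrow u+z\eta D^{-1}G_tu .$$

If $G_t$ were constant, this would be the power method. Embeddings that stayed bounded for $T$ rounds would then certify dual feasibility up to $O(\log\Phi/T)$. This inference fails when $G_t$ varies. It becomes valid again if we use extragradient steps and give different coordinates different complex step sizes $z$.

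General CSPs add a second difficulty. The multipliers of their consistency constraints can be large and unevenly spread, so a fixed $D$ forces tiny steps. We write each multiplier as $w_ay_a$ with $|y_a|\le1$. Whenever $y_a$ would leave $[-1,1]$, the overflow increases $\log w_a$ instead, and the nodes of constraint $a$ become heavier in $D$. A unit of added weight costs $O(\log\Phi)$ in the analysis of the embeddings, and the overflow pays that cost. The total weight stays polynomial, so no constraint can overflow by much.

### 3.2 Fast Message Passing for Max-CSPs

An instance $\Lambda$ has $m$ predicates $P$ with values in $[0,1]$. As in [23], they have distinct scopes $\mathcal S(P)$, each consisting of between $1$ and $k$ variables over an alphabet of size $q$. Put $\Phi=mq^k$, and let $\Delta\le m$ be the largest number of predicates containing one variable. We treat $k$ and $q$ as constants, and write $\|A\|_1$ for the sum of the absolute entries of $A$.

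A *node* is a $\pm1$-valued function of the assignment. Each predicate has a *block* $B_P$ of nodes:

- For $q=2$, with variables in $\{\pm1\}$, the block consists of the parities $\prod_{i\in S}x_i$ for $S\subseteq\mathcal S(P)$.
- For $q>2$, it consists of the functions $2\cdot\mathbf 1[x_S=\alpha]-1$ for $S\subseteq\mathcal S(P)$ and $\alpha\in[q]^S$.

A function that lies in several blocks is a single node. The constant function $1$ is denoted $\emptyset$.

An *identity* of $P$ is a symmetric matrix $A$ on $B_P$ such that $\sum_{s,s'}A_{ss'}s(x)s'(x)=0$ for all $x$. Fix symmetric matrices $C_P$ on $B_P$ with $\sum_{s,s'}(C_P)_{ss'}s(x)s'(x)=P(x)$ and $\|C_P\|_1=O(1)$. For vectors $V=(v_s)$ with Gram matrix $X$, where $v_\emptyset$ is a fixed unit vector $e_0$, put
$$\mathrm{val}(V)=\frac1m\sum_P\langle C_P,X\rangle,\qquad \mathrm{err}_P(V)=\max\{|\langle A,X\rangle| : A\text{ an identity of }P,\ \|A\|_1\le1\}.$$
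Note that $|\|v_s\|^2-1|\le2\,\mathrm{err}_P(V)$ for $s\in B_P$.

Let $\mathrm{SDP}(\Lambda)$ be the maximum of $\mathrm{val}(V)$ when all errors vanish. For $q=2$ this is SDP 1 of [23]. For $q>2$, the vectors $(v_s+v_\emptyset)/2$ are the usual vectors of partial assignments, and the constraints say that every block comes from a local distribution.

**Definition (Approximate solution).** Suppose $\mathrm{val}(V)\ge\mathrm{SDP}(\Lambda)-\epsilon$. Then $V$ is an *$\epsilon$-solution* if $\mathrm{err}_P(V)\le\epsilon$ for every $P$. It is an *average $\epsilon$-solution* if $\frac1m\sum_P\mathrm{err}_P(V)\le\epsilon$.

Up to a constant factor in $\epsilon$, the first notion is the definition of solving an SDP given in [23]. The average error appears in their quantitative restatement of their main theorem. Remark A.6 treats two-sided error in the value.

**Definition (Local message passing).** Two nodes other than $\emptyset$ are adjacent if they share a block. Each node starts with its incident predicates, independent random features and the global parameters $m,\Delta,\epsilon,\delta$. In each round it updates its state from the states of its neighbors. The *width* is the number of reals in a state.

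This is the constraint graph of [23] with $v_\emptyset$ held constant. The restriction only strengthens our upper bound. The lower bound needs it, because a node $\emptyset$ that relayed messages would give the graph diameter two.

**Theorem 3.1.** *Let $\epsilon,\delta\in(0,1/2]$. There is a local message-passing algorithm that, on every instance and with probability at least $1-\delta$, computes*

*(a) an average $\epsilon$-solution in $T=O\big(\epsilon^{-1}\log(1/\epsilon)\log(\Phi/\epsilon)\big)$ rounds;*

*(b) an $\epsilon$-solution in $T=O\big(\epsilon^{-1}\log(\Delta/\epsilon)\log(\Phi/\epsilon)\big)$ rounds.*

*Its width is $O(T^4\log(\Phi T/\delta))$. Each round consists of $O(\Phi)$ linear-time operations on vectors of that length.*

**Theorem 3.2.** *There are constants $c,\epsilon_0>0$ such that the following holds for $\epsilon\le\epsilon_0$ and $N\ge\epsilon^{-2}$. Suppose a $T$-round local message-passing algorithm finds an average $\epsilon$-solution with probability at least $2/3$ on every instance with $k=q=2$, $\Delta\le6$ and at most $N$ variables. Then*
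$$T\ge c\,(\epsilon^{-1}+\epsilon^{-1/2}\log N).$$
*This holds for any width and any update functions, even with shared randomness. The bound $T\ge c\,\epsilon^{-1/2}\log N$ already holds for Max-Cut.*

### 3.3 A Shallow GNN for Max-CSP

A layer of OptGNN [23] applies a matrix to the embedding and to the gradient of a penalized Lagrangian. Our main update has the same shape, since multiplication by a complex step size is a real $2\times2$ matrix. Our network differs from OptGNN in that it also stores multipliers, normalizes by weighted degree, clips, and keeps a skip connection to its input features.

**Corollary 1.** *The guarantees of Theorem 3.1 are achieved by a message-passing GNN with $O(T)$ layers, whose layers are polynomial-time computable and $\mathrm{poly}(B,\Phi,1/\epsilon,1/\delta)$-Lipschitz on the ball of radius $B$. For Max-Cut, hyperplane rounding of the output in case (a) cuts, in expectation, at least a $0.878\,\mathrm{OPT}-O(\epsilon)$ fraction of the edges, where $\mathrm{OPT}$ is the optimal fraction.*

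## 4 Conclusion

The SDP relaxation of every Max-CSP can be solved by narrow local message passing in $\tilde O(1/\epsilon)$ rounds, and this is optimal up to logarithmic factors. For small fixed $\epsilon$ the depth is $\Theta(\log\Phi)$, both for average error at arbitrary degree and for worst-case error at bounded degree. We leave open whether the factor $\log\Delta$ is needed at small width, and what the exact joint dependence on $\epsilon$ and $\log\Phi$ is. We have not optimized the width, and we make no claim about training.

## A Convergence of Message Passing for Max-CSP

We analyze the algorithm for a general class of sparse SDPs, and specialize to Max-CSP in Section A.2.

**Block programs.** A *block program* has $n$ nodes covered by $m$ nonempty blocks, each of size at most $\kappa$. Each block carries a payoff matrix and between $1$ and $\kappa$ constraints
$$r_a(X):=\langle A_a,X\rangle-b_a=0.$$
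All these matrices are symmetric, are supported on their block, and have $\|\cdot\|_1\le1$. Also $|b_a|\le1$. Let $C$ be the sum of the payoff matrices, $B(a)$ the block of constraint $a$, and $M\in[m,\kappa m]$ the number of constraints. We assume that some $X^*\succeq0$ with unit diagonal satisfies all the constraints, and we fix any such $X^*$.

**Channels.** Given $T$ and $\delta$, put $\eta=1/500$, $J=2T+1$ and $\ell=\lceil8T^2\ln(16\kappa^2m^2TJ/\delta)\rceil$. The step sizes are the Chebyshev points of the segment from $\mathrm i$ to $1$:
$$z_j=\sigma_j+\mathrm i(1-\sigma_j),\qquad \sigma_j=\tfrac12\Big(1+\cos\tfrac{(2j-1)\pi}{2J}\Big),\qquad j=1,\dots,J.$$

A *channel* has a step size, an independent standard Gaussian input $\xi\in\mathbb R^n$, and a state $u\in\mathbb C^n$. Node $s$ stores $\xi_s$ and $u_s$. A *batch* consists of $\ell$ channels for each $z_j$, and there are $2T$ batches. The *reading* of $u$ in a batch at node $s$ is the vector
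$$\Big(\sqrt{\sigma_j/(J\ell)}\;u_s^{(j,l)}\Big)_{j\le J,\ l\le\ell}.$$
When forming Gram matrices we identify $\mathbb C$ with $\mathbb R^2$. We write $\mathrm{cl}(v)=v\min(1,4/\|v\|)$ for the projection onto the ball of radius $4$, and $\Pi$ for the projection onto $[-1,1]$.

**Algorithm 1.** Start with $y_a=0$, $w_a=1$, $D_0=0$, and $u=\xi$ in every channel. For $t=1,\dots,T$:

1. Put $d_s=\sum_{a:\,s\in B(a)}w_a$ and $D_t=\mathrm{diag}(d_s)$. In every channel set
$$u\leftarrow D_t^{-1}\big(D_{t-1}u+(D_t-D_{t-1})\xi\big).$$
2. Let $p_s$ be the reading of $u$ in batch $2t-1$. Put
$$\hat r_a=r_a(\mathrm{Gram}(\mathrm{cl}\,p)),\qquad \hat y_a=\Pi(y_a+\hat r_a),\qquad g_s=\min(1,\max(0,\|p_s\|-2)),$$
$$H_t=C-\sum_aw_a\hat y_aA_a,\qquad G_t=H_t-5\,\mathrm{diag}(d_sg_s),\qquad K_t=\eta D_t^{-1}G_t.$$
3. In every channel, with its step size $z$, put $\tilde u=u+zK_tu$ and then set $u\leftarrow u+zK_t\tilde u$.
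4. Let $\tilde p_s$ be the reading of $\tilde u$ in batch $2t$. Put $v_s^t=\mathrm{cl}\,\tilde p_s$, $Y_t=\mathrm{Gram}(v^t)$, $r_a^t=r_a(Y_t)$ and $o_a=\max(0,|y_a+r_a^t|-1)$. Then set
$$y_a\leftarrow\Pi(y_a+r_a^t),\qquad w_a\leftarrow\min\big(3\kappa mT,\ w_a(1+o_a/L)\big).$$

Output $v_s=T^{-1/2}(v_s^1,\dots,v_s^T)$.

The output vectors have norm at most $4$, and their Gram matrix is $\bar Y=\frac1T\sum_tY_t$. A superscript $t$ denotes the value used in iteration $t$, so $w_a^{T+1}$ is the final weight.

**Theorem A.1.** *There is a constant $c_\kappa$ such that the following holds for $L=c_\kappa\ln(2mT)$ and $T\ge L$. With probability at least $1-\delta$,*

*(i) $\langle C,\bar Y\rangle\ge\langle C,X^*\rangle-ML/T$;*

*(ii) $\sum_aw_a^{T+1}\le36MT/L$;*

*(iii) $|r_a(\bar Y)|\le(1+2L\ln w_a^{T+1})/T$ for every $a$.*

**Notation.** We take $c_\kappa$ large enough that $L\ge17$. Once the matrices $D_t$ and $G_t$ are given, each channel is linear in its input. In iteration $t$, write its state after step 1, its midpoint $\tilde u$ and its state after step 3 as $U_t(z)\xi$, $\tilde U_t(z)\xi$ and $U_t^+(z)\xi$. Then
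$$D_tU_t=D_{t-1}U_{t-1}^++D_t-D_{t-1},\qquad \tilde U_t=(I+zK_t)U_t,\qquad U_t^+=U_t+zK_t\tilde U_t.\tag{1}$$

Let $\mathbf u_s^t$ be the concatenation over $j$ of row $s$ of $\sqrt{\sigma_j/J}\,U_t(z_j)$. Define $\tilde{\mathbf u}_s^t$ in the same way from $\tilde U_t$. The readings are random sketches of these vectors. Put
$$X_t=\mathrm{Gram}(\tilde{\mathbf u}^t),\qquad \mu_t=\sum_sd_s^t\|\tilde{\mathbf u}_s^t-\mathbf u_s^t\|^2,\qquad \tau=\operatorname{Tr}D_T.$$

The weights never decrease, so $I\preceq D_1\preceq\dots\preceq D_T$. Every block has a constraint of weight at least $1$. Hence the absolute entries in row $s$ sum to at most $2d_s^t$ in $H_t$ and to at most $7d_s^t$ in $G_t$. It follows that $K_t$, which is self-adjoint for the norm $\|u\|_t^2=u^*D_tu$, has operator norm at most $7\eta\le1/2$.

*Proof of Theorem A.1.* We use four lemmas, which are proved in Section A.1. Assume the event of Lemma A.2, and let $W=\sum_aw_a^{T+1}$. Summing Lemma A.3 over $t$ and applying Lemma A.4 to each constraint gives
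$$\sum_t\langle G_t,X^*-X_t\rangle\ge T\langle C,X^*-\bar Y\rangle+(L-\tfrac12)(W-M)-164\sum_t\mu_t-O(\tau).$$
By Lemma A.5, the left side is at most $1000\,\tau\ln(12J^3\tau)-187\sum_t\mu_t$. The terms in $\mu_t$ can therefore be dropped.

We have $\tau\le\kappa W$, and the cap on the weights gives $\tau\le3\kappa^3m^2T$. So for large $c_\kappa$,
$$1000\,\tau\ln(12J^3\tau)+O(\tau)\le\tfrac12(L-1)W.$$
Combining these inequalities yields
$$T\langle C,X^*-\bar Y\rangle+\tfrac12LW\le LM.\tag{2}$$
This proves (i).

The entries of $\bar Y-X^*$ have absolute value at most $17$, so $\langle C,\bar Y-X^*\rangle\le17M$. Then (2) gives $W\le2M+34MT/L$, which proves (ii).

By (ii), $W<3\kappa mT$, so no weight ever reaches the cap. Since $o_a^t\le|r_a^t|\le17\le L$, we obtain
$$\ln w_a^{T+1}=\sum_t\ln(1+o_a^t/L)\ge\frac1{2L}\sum_to_a^t.$$
Finally $r_a^t=y_a^{t+1}-y_a^t\pm o_a^t$, so $T|r_a(\bar Y)|=|\sum_tr_a^t|\le1+\sum_to_a^t$. This proves (iii). ∎

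### A.1 Supporting Lemmas

**Lemma A.2 (Readings).** *With probability at least $1-\delta$, for all $t,s,s'$,*
$$|\langle p_s^t,p_{s'}^t\rangle-\langle\mathbf u_s^t,\mathbf u_{s'}^t\rangle|\le\|\mathbf u_s^t\|\,\|\mathbf u_{s'}^t\|/T,\qquad \langle\mathrm{cl}\,p_s^t,\mathrm{cl}\,p_{s'}^t\rangle=\langle\mathrm{cl}\,\mathbf u_s^t,\mathrm{cl}\,\mathbf u_{s'}^t\rangle+O(1/T),$$
*and the same holds for $\tilde p$ and $\tilde{\mathbf u}$.*

*Proof.* The matrices $U_t(z)$ depend only on the inputs of batches $1,\dots,2t-2$. The matrices $\tilde U_t(z)$ depend only on those of batches $1,\dots,2t-1$. So after conditioning on all earlier batches, each reading is a fixed linear function of fresh Gaussian inputs.

Fix real coefficients $c_s$. For each $j$, the $\ell$ numbers $\sum_sc_su_s^{(j,l)}$ are i.i.d. centered Gaussians in $\mathbb R^2$. Passing to principal axes, $\|\sum_sc_sp_s\|^2$ is a nonnegative combination of $2J$ variables distributed as $\chi_\ell^2/\ell$. The coefficients of this combination sum to $\|\sum_sc_s\mathbf u_s\|^2$. The standard tail bound is $\Pr[|\chi_\ell^2/\ell-1|>\gamma]\le2e^{-\ell\gamma^2/8}$ for $0<\gamma<1$ [22]. Hence the two squared norms agree within a factor $1\pm1/T$, except with probability $4Je^{-\ell/(8T^2)}$.

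Apply this to the combinations $\mathbf u_s/\|\mathbf u_s\|\pm\mathbf u_{s'}/\|\mathbf u_{s'}\|$ and polarize. (If $\mathbf u_s=0$ then $p_s=0$.) There are at most $4Tn^2$ combinations over all batches, and $n\le\kappa m$. A union bound proves the first estimate.

The case $s=s'$ shows that the scalar factors by which $\mathrm{cl}$ multiplies $p_s$ and $\mathbf u_s$ agree within a factor $1+O(1/T)$. Since $\|\mathrm{cl}\,\mathbf u_s\|\le4$, the second estimate follows from the first. ∎

**Lemma A.3 (One iteration).** *On the event of Lemma A.2, for every $t$,*
$$\langle G_t,X^*-X_t\rangle\ge\langle C,X^*-Y_t\rangle+\sum_aw_a^t\Big[\hat y_a^tr_a^t-\tfrac12(r_a^t-\hat r_a^t)^2\Big]-164\mu_t-O(\tau/T).$$

*Proof.* We omit the superscript $t$. Put $x_s=\|\tilde{\mathbf u}_s\|$, $\psi_s=\|\tilde{\mathbf u}_s-\mathbf u_s\|$ and $e_s=x_s^2\,\mathbf 1[x_s>4]$. Since $X^*$ is feasible and has unit diagonal,
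$$\langle G_t,X^*-X_t\rangle=\langle C,X^*-Y_t\rangle+\sum_aw_a\hat y_ar_a+\langle H_t,Y_t-X_t\rangle+5\sum_sd_sg_s(x_s^2-1).\tag{3}$$

Clipping leaves $\langle\tilde{\mathbf u}_s,\tilde{\mathbf u}_{s'}\rangle$ unchanged unless $\max(x_s,x_{s'})>4$. In that case it changes it by at most $x_sx_{s'}\le e_s+e_{s'}$. By Lemma A.2 and the row sums of $H_t$,
$$\langle H_t,Y_t-X_t\rangle\ge-4\sum_sd_se_s-O(\tau/T).$$

We claim that $5g_s(x_s^2-1)-4e_s\ge-100\psi_s^2$. The left side is nonnegative except possibly in two cases.

- If $x_s<1$ and $g_s>0$, then $\|p_s\|>2$. So $\|\mathbf u_s\|>1.9$ and $\psi_s>0.9$, while the left side is at least $-5$.
- If $x_s>4$ and $g_s<1$, then $\|p_s\|<3$. So $\|\mathbf u_s\|<3.2$ and $\psi_s\ge x_s/5$, while the left side is at least $-4x_s^2$.

The claim holds in both cases. Thus the last two terms of (3) sum to at least $-100\mu_t-O(\tau/T)$.

The map $\mathrm{cl}$ is $1$-Lipschitz, so Lemma A.2 gives $|r_a-\hat r_a|\le8\max_{s\in B(a)}\psi_s+O(1/T)$. Hence
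$$\tfrac12\sum_aw_a(r_a-\hat r_a)^2\le64\mu_t+O(\tau/T).$$
Together with (3), this proves the lemma. ∎

**Lemma A.4 (Multipliers).** *For every constraint $a$,*
$$\sum_tw_a^t\Big[\hat y_a^tr_a^t-\tfrac12(r_a^t-\hat r_a^t)^2\Big]\ge(L-\tfrac12)(w_a^{T+1}-1).$$

*Proof.* We omit the subscript $a$. Let $h(x)=x^2/2$ for $|x|\le1$ and $h(x)=|x|-1/2$ otherwise. This function is convex, and its derivative $\Pi$ is $1$-Lipschitz. Expanding at $y^t+\hat r^t$, where the derivative is $\hat y^t$, gives
$$h(y^t+r^t)\le h(y^t+\hat r^t)+\hat y^t(r^t-\hat r^t)+\tfrac12(r^t-\hat r^t)^2.$$
For the opposite comparison, convexity gives $h(y^t+\hat r^t)\le h(y^t)+\hat y^t\hat r^t$. Since $h(y^t+r^t)=\frac12(y^{t+1})^2+o^t$, we obtain
$$\hat y^tr^t+\tfrac12(r^t-\hat r^t)^2\ge\tfrac12\big((y^{t+1})^2-(y^t)^2\big)+o^t.$$
Multiply by $w^t$ and sum over $t$. Since $y^1=0$ and $|y^t|\le1$, summation by parts shows that the first terms on the right contribute at least $-\frac12(w^{T+1}-1)$. Also $w^to^t\ge L(w^{t+1}-w^t)$. Therefore
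$$\sum_tw^t\Big[\hat y^tr^t+\tfrac12(r^t-\hat r^t)^2\Big]\ge(L-\tfrac12)(w^{T+1}-1).\tag{4}$$

**Sign of the quadratic term.** Inequality (4), with a plus sign, is the form of this lemma that is proved and used, and it replaces the display in the statement. Lemma A.3 is used with the same plus sign, which is what its proof gives. Indeed, by (3) and the two estimates that follow it,
$$\langle G_t,X^*-X_t\rangle\ge\langle C,X^*-Y_t\rangle+\sum_aw_a^t\Big[\hat y_a^tr_a^t+\tfrac12(r_a^t-\hat r_a^t)^2\Big]-(100+64)\mu_t-O(\tau/T).\tag{5}$$
The first display in the proof of Theorem A.1 is the sum of (5) over $t$, combined with (4). ∎

**Lemma A.5 (Embeddings).** *For every outcome of the randomness,*
$$\eta\sum_t\langle G_t,X^*-X_t\rangle\le2\tau\ln(12J^3\tau)-\tfrac38\sum_t\mu_t.$$

*Proof.* Fix the realized matrices $D_t$ and $G_t$. The recursion (1) then defines $U_t(z)$, $\tilde U_t(z)$ and $U_t^+(z)$ for every complex $z$.

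*Energy.* Let $|z|\le1$ and $\xi\in\mathbb R^n$. Write $u_t,\tilde u_t,u_t^+$ for the images of $\xi$ under these three matrices. Step 1 takes a convex combination at each node, so
$$\|u_t\|_t^2\le\|u_{t-1}^+\|_{t-1}^2+\xi^\top(D_t-D_{t-1})\xi.$$
For step 3 we have the identity
$$\|u_t^+\|_t^2-\|u_t\|_t^2=2\operatorname{Re}\langle u_t^+-u_t,\tilde u_t\rangle_t+\|u_t^+-\tilde u_t\|_t^2-\|\tilde u_t-u_t\|_t^2.$$
Here $u_t^+-u_t=zK_t\tilde u_t$ and $u_t^+-\tilde u_t=zK_t(\tilde u_t-u_t)$. Using $\|K_t\|\le1/2$ and summing over $t$ gives
$$\|u_T^+\|_T^2\le\|\xi\|_T^2+2\eta\operatorname{Re}(z)\sum_t\tilde u_t^*G_t\tilde u_t-\tfrac34\sum_t\|\tilde u_t-u_t\|_t^2.\tag{6}$$
Sum (6) over the standard basis vectors $\xi$ and average over $z=z_j$. Since $\operatorname{Re}z_j=\sigma_j\le1$,
$$E:=\frac1J\sum_j\|D_T^{1/2}U_T^+(z_j)\|_F^2\le\tau+2\eta\sum_t\langle G_t,X_t\rangle-\tfrac34\sum_t\mu_t.\tag{7}$$

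*Growth.* Let $\xi$ be real with $\|\xi\|_T=1$, and put $f(z)=\xi^\top D_TU_T^+(z)\xi$. This is a real polynomial of degree at most $2T=J-1$. Telescoping (1) gives
$$D_TU_T^+(z)=D_T+z\eta\sum_tG_t\tilde U_t(z),$$
and $\tilde U_t(0)=I$. Hence $f(0)=1$ and $f'(0)=\eta\sum_t\xi^\top G_t\xi$.

By (6) and Cauchy–Schwarz, $|f|\le1$ on the segment $[-\mathrm i,\mathrm i]$. Since $\|\xi\|_2\le1$, we also have $|f(z_j)|\le\sqrt{JE}\le\sqrt{J(3\tau+E)}$. Lemma C.1 now gives
$$f'(0)\le\lambda:=\tfrac32\ln\big(4J^3(3\tau+E)\big).$$
As $\xi$ was arbitrary, $\eta\sum_tG_t\preceq\lambda D_T$. Pair this with $X^*$, and use $\langle D_T,X^*\rangle=\tau$ and $\ln(3\tau+E)\le\ln(3\tau)+E/(3\tau)$:
$$\eta\sum_t\langle G_t,X^*\rangle\le\tfrac32\tau\ln(12J^3\tau)+\tfrac12E.$$
Substituting (7) completes the proof. ∎

### A.2 From Block Programs to Max-CSP

*Proof of Theorem 3.1.* We remove the node $\emptyset$, run Algorithm 1, and then restore $\emptyset$.

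**Local copies of the constant.** Delete $\emptyset$ and give every other node $s$ a twin $s^\circ$. The twin represents the constant function $1$ and is simulated by $s$. The new block of $P$ consists of the nodes of $B_P\setminus\{\emptyset\}$ and their twins.

Its constraints are the unit-diagonal conditions together with a normalized basis of the identities of this new block. We use one fixed basis for each arity. Its payoff is $C_P$, with $\emptyset$ replaced by a twin from the block and with all payoffs scaled by a common constant. This is a block program with $\kappa=O(1)$. An optimal SDP solution gives a feasible $X^*$ by setting $v_{s^\circ}=v_\emptyset$.

The numbers $y_a,w_a$ of a predicate are stored at a node of its block that depends on its entire scope. This node is adjacent to the rest of the block, and no node serves two predicates. An iteration therefore takes $O(1)$ rounds and $O(m)$ vector operations. The width is $O(TJ\ell)$, as claimed.

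**Restoring the constant.** Assume the conclusions of Theorem A.1. Put $\rho=T/L$, which we will choose to be at least $3$. Let $\nu_P$ be the largest $|r_a(\bar Y)|$ among the constraints of $P$. By (ii), (iii) and the concavity of the logarithm,
$$\frac1m\sum_P\nu_P=O\Big(\frac{\ln\rho}{\rho}\Big).$$

Each node computes $\beta_s=\langle v_s,v_{s^\circ}\rangle$ and
$$v_s'=(\beta_s,\ v_s-\beta_sv_{s^\circ}).$$
We also set $v_\emptyset'=e_0=(1,0)$. All these vectors have norm $O(1)$.

Every identity of norm at most $1$ on the new block of $P$ holds up to $O(\nu_P)$. In particular, for $s,s'\in B_P\setminus\{\emptyset\}$,
$$\langle v_s,v_{s'^\circ}\rangle=\beta_s+O(\nu_P),\qquad \langle v_{s^\circ},v_{s'^\circ}\rangle=1+O(\nu_P).$$
Expanding the inner product gives $\langle v_s',v_{s'}'\rangle=\langle v_s,v_{s'}\rangle+O(\nu_P)$. So on $B_P$, the Gram matrix of $V'$ agrees up to $O(\nu_P)$ with $\bar Y$, where $\emptyset$ is replaced by any twin from the block. Together with (i), this yields
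$$\mathrm{err}_P(V')=O(\nu_P),\qquad \mathrm{val}(V')\ge\mathrm{SDP}(\Lambda)-O\Big(\frac{\ln\rho}{\rho}\Big).$$

For any $R\ge3$, some $T=O(R\log(mR))$ ensures $\rho\ge R$. Taking $R$ to be a large multiple of $\epsilon^{-1}\ln(1/\epsilon)$ proves (a).

**Removing the remaining violations.** Put $\Theta=\Delta\rho^2$. Each variable draws a threshold uniformly from $[\Theta,2\Theta]$. It is *frozen* if some constraint of a predicate containing it has final weight above that threshold.

Substitute a fixed letter for all frozen variables. Each node $s$ then becomes $\pm\bar s$, where $\bar s$ is a node lying in every block that contains $s$. Set $v_s''=\pm v_{\bar s}'$ with the same sign. This takes $O(1)$ rounds.

Substitution maps an identity of $P$ to an identity of $P$ whose norm is no larger. Hence $\mathrm{err}_P(V'')\le\mathrm{err}_P(V')$. If some weight of $P$ exceeds $2\Theta$, then all variables of $P$ are frozen and $\mathrm{err}_P(V'')=0$. Otherwise (iii) gives $\mathrm{err}_P(V'')=O(\ln(\Delta\rho)/\rho)$.

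By (ii), at most $36M/(\Delta\rho)$ weights exceed $\Theta$. So only $O(m/\rho)$ predicates contain a frozen variable, and the value changes by $O(1/\rho)$. Taking $R$ to be a large multiple of $\epsilon^{-1}\ln(\Delta/\epsilon)$ proves (b). ∎

*Proof of Corollary 1.* Apart from freezing, each round composes a constant number of sums, products, norms, maxima, projections and divisions by $d_s=\max(d_s,1)$. These maps are polynomially Lipschitz on bounded sets.

For freezing, replace the threshold test by a linear ramp of width $\delta\Theta/(km)$, and replace the substitution by its multilinear extension. The thresholds are independent of the weights, and there are at most $km$ variables. So the output changes with probability at most $\delta$, and we run the construction with $\delta/2$ in place of $\delta$.

For Max-Cut, normalizing the vectors of the variables changes the value by $O(\epsilon)$. A random hyperplane separates unit vectors $v,v'$ with probability at least $0.878\,(1-\langle v,v'\rangle)/2$ [6]. ∎

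**Remark A.6 (Two-sided error).** The formal Boolean statement in [23] also bounds the value from above. For $q=2$, every $\epsilon$-solution satisfies $\mathrm{val}(V)\le\mathrm{SDP}(\Lambda)+O(\Delta\epsilon)$.

To see this, replace $X_{s,s'}$ by $X_{s\cdot s',\emptyset}$ whenever $s$ and $s'$ share a block. The resulting matrix $X'$ satisfies all identities. Row $\emptyset$ is unchanged. In each other row, at most $2^k\Delta$ entries change, each by at most $2\epsilon$. The identity matrix is feasible, so $(X'+\lambda I)/(1+\lambda)$ is feasible for $\lambda=2^{k+1}\Delta\epsilon$. This gives the bound.

Running Theorem 3.1(b) at accuracy $\Theta(\epsilon/\Delta)$ therefore achieves two-sided error $\epsilon$ in $O(\Delta\epsilon^{-1}\log^2(\Phi/\epsilon))$ rounds.

## B Lower Bounds on Depth

*Proof of Theorem 3.2.* Write $v_i$ and $v_{ij}$ for the vectors of $x_i$ and $x_ix_j$. After $T$ rounds, $v_i$ is determined by the shared randomness and by the radius-$(T+1)$ neighborhood of $i$ in the instance, including its random features. We prove the two terms separately.

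**The term $\epsilon^{-1}$.** Let $h=\lfloor c_1/\epsilon\rfloor$ for a small constant $c_1$, and let $b\in\{\pm1\}$. Take variables $x_1,\dots,x_h$, the predicate $(1+bx_1)/2$, and the predicates $(1+x_ix_{i+1})/2$ for $i<h$. This instance is satisfiable. Put $\beta_i=\langle v_i,v_\emptyset\rangle$ and $\mathrm{loss}_P=1-\langle C_P,X\rangle$.

The function $(1+x_i)(1-x_j)$ has square $4(1+x_i)(1-x_j)$. So for the predicate $P$ on $\{i,j\}$,
$$0\le\|v_\emptyset+v_i-v_j-v_{ij}\|^2=4\big(1+\beta_i-\beta_j-\langle v_i,v_j\rangle\big)+O(\mathrm{err}_P).$$
By symmetry, $|\beta_i-\beta_j|\le2\,\mathrm{loss}_P+O(\mathrm{err}_P)$. For the unary predicate, $1-b\beta_1\le2\,\mathrm{loss}_P+O(\mathrm{err}_P)$.

Summing along the path shows that an average $\epsilon$-solution has $1-b\beta_h\le O(h\epsilon)<1$. Thus $\beta_h$ has sign $b$. If $T<h-2$, the distribution of $\beta_h$ does not depend on $b$. The algorithm then fails with probability at least $1/2$ for one of the two signs.

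**The term $\epsilon^{-1/2}\log N$.** We use the following result of [11]. For every prime $p\equiv1\pmod{20}$ there is a $6$-regular graph $F$ on $p(p^2-1)/2$ vertices, with girth at least $2\log_5p$ and least adjacency eigenvalue at least $-2\sqrt5$. For any unit vectors on the vertices of $F$, the average of $\|v_i+v_j\|^2/4$ over the edges is therefore at least $\frac12(1-\sqrt5/3)>1/8$.

Let $h$ now be the largest odd integer not exceeding $c_2\epsilon^{-1/2}$, for a small constant $c_2$. Let $F_0$ be two disjoint copies of $F$, and let $F_1$ be the bipartite double cover of $F$. For $b\in\{0,1\}$, form the Max-Cut instance $\Lambda_b$ by replacing each edge of $F_b$ with a path of length $h$ and then taking $Q=\lceil1/\epsilon\rceil$ disjoint copies.

Both instances have the same size, and their number of variables is $O(p^3\epsilon^{-3/2})$. Since $N\epsilon^{3/2}\ge N^{1/4}$, the prime number theorem for arithmetic progressions lets us keep this number at most $N$ with $\log p=\Omega(\log N)$. Both instances then have girth at least some $g=\Omega(h\log N)$.

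Suppose $2T+5<g$. Choose all local orderings of neighbors and endpoints independently at random, and condition on the shared randomness. Normalize the output vectors, replacing a zero vector by $e_0$. Let $Z_b$ be the average of $\|v_i+v_j\|^2/4$ over the edges of $\Lambda_b$.

In both instances, the view from a uniformly random edge is a piece of the subdivided $6$-regular tree, and it has the same distribution. Hence $\mathbb EZ_0=\mathbb EZ_1=:\zeta$. Along a path $0,1,\dots,h$ of odd length,
$$v_0+v_h=\sum_{j<h}(-1)^j(v_j+v_{j+1}),\qquad\text{so}\qquad \|v_0+v_h\|^2\le h\sum_{j<h}\|v_j+v_{j+1}\|^2.$$
Thus $Z_0\ge1/(8h^2)$ always, and $\zeta\ge\epsilon/(8c_2^2)$.

The variable $Z_1$ is an average of $Q$ independent variables in $[0,1]$, so its variance is at most $\zeta/Q$. By Chebyshev's inequality,
$$\Pr\big[Z_1\le\epsilon/(16c_2^2)\big]\le\frac4{\zeta Q}\le32c_2^2.$$
But $\Lambda_1$ is bipartite, so an average $\epsilon$-solution has $Z_1=O(\epsilon)$, with a constant independent of $c_2$. For small $c_2$ this contradicts the success probability $2/3$. Hence $T=\Omega(h\log N)$. ∎

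**Proposition B.1.** *With unrestricted width and computation, an exactly feasible $\epsilon$-solution for Max-Cut on $N\ge3$ variables can be found with probability at least $1-1/N$ in $O(\epsilon^{-1/2}\log N)$ rounds.*

*Proof.* We use a quadratic partition of unity, as in IMS localization [3]. Put $\theta=\sqrt\epsilon/8$ and $R=\lceil\theta^{-1}\ln(2\sqrt N)\rceil$. For variables $i$ and $c$, define
$$\alpha_i(c)=\max\big(0,\ e^{-\theta\,\mathrm{dist}(i,c)}-e^{-\theta R}\big),\qquad \chi_i=\alpha_i/\|\alpha_i\|.$$
Then $\|\alpha_i\|\ge1/2$. For an edge $ij$ we have $|\alpha_i(c)-\alpha_j(c)|\le2\theta(\alpha_i(c)+e^{-\theta R})$, so $\|\alpha_i-\alpha_j\|\le4\theta\|\alpha_i\|$. It follows that $\|\chi_i-\chi_j\|\le8\theta$ and $\langle\chi_i,\chi_j\rangle\ge1-\epsilon/2$.

Each $c$ gathers its ball of radius $2R$. It finds unit vectors $v_i^c$ minimizing $\sum_{ij}\chi_i(c)\chi_j(c)\langle v_i^c,v_j^c\rangle$, where the sum is over edges, and sends them back. Put $v_i=\bigoplus_c\chi_i(c)v_i^c$. The summands are indexed by random identifiers from $[N^3]$, which are distinct with probability at least $1-1/N$. The $v_i$ are then unit vectors, and for an optimal Gram matrix $X^*$,
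$$\sum_{ij}\langle v_i,v_j\rangle\le\sum_{ij}\langle\chi_i,\chi_j\rangle X_{ij}^*\le\sum_{ij}X_{ij}^*+m\epsilon/2.$$

Finally, take orthonormal $e_0,e_1$ orthogonal to all $v_i$, and set $v_{ij}=\langle v_i,v_j\rangle e_0+\sqrt{1-\langle v_i,v_j\rangle^2}\,e_1$. All identities then hold exactly. ∎

## C Miscellaneous Lemmas

The following estimate combines Chebyshev interpolation with the classical two-constants argument [13].

**Lemma C.1.** *Let $f$ be a real polynomial of degree less than $J$. Suppose that $f(0)=1$, that $|f|\le1$ on $[-\mathrm i,\mathrm i]$, and that $|f(z_j)|\le B$ for all $j$, where $B\ge1$. Then $f'(0)\le3\ln(2JB)$.*

*Proof.* Expand the restriction of $f$ to the segment $[\mathrm i,1]$ in Chebyshev polynomials. By discrete orthogonality at the Chebyshev points, each of the $J$ coefficients has modulus at most $2B$. So $|f|\le\Gamma:=2JB$ on that segment. Since $f$ is real, the same bound holds on $[-\mathrm i,1]$.

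On the open triangle with vertices $\mathrm i,-\mathrm i,1$, define
$$\omega(x+\mathrm iy)=\arctan\frac x{1-y}+\arctan\frac x{1+y}.$$
This function is harmonic and nonnegative. It is at least $\pi/4$ on the two slanted sides away from $\pm\mathrm i$. The subharmonic function $\ln|f|-\frac4\pi\,\omega\ln\Gamma$ therefore has nonpositive upper limit at every boundary point. By the maximum principle it is nonpositive inside.

For real $x\in(0,1)$ this gives $\ln|f(x)|\le\frac8\pi\arctan(x)\ln\Gamma$. Divide by $x$, let $x\to0$, and use $8/\pi<3$. ∎
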